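# The Sample Complexity of Pure Exploration in Matching Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rank-1 matching bandits, a learner repeatedly pairs up $2N$ items and observes a noisy product of the two values in each pair. We determine the number of rounds needed to identify the optimal matching, up to universal constants, for every instance, every error probability $\delta\le1/4$ and every number $b$ of pairs per round. It is the makespan of a scheduling problem in which the gaps are the jobs and the items are the machines. One algorithm attains this value without knowing the instance, up to an additive iterated-logarithm term and a factor $\log(2+\log b/\log(1/\delta))$. This factor is bounded when $\delta\le1/b$, and we prove that it is unavoidable when full matchings are sampled.

## 1. Introduction

A platform that forms teams of two, among players or workers, often observes only how well each team does (Johari et al., 2018). Sentenac et al. (2021) model this as a *matching bandit*. Item $i$ has an unknown value $u_i$, and the pair $(i,j)$ returns a noisy reward with mean $u_iu_j$. In pure exploration, the goal is to find the best perfect matching in as few rounds as possible.

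The items are also the learner's only measuring instruments. To compare $i$ with $j$, it must pair both with a third item $r$, and the information gained is proportional to $u_r^2$. When one pair is sampled per round, the best item can take part in almost every comparison. When a full matching is sampled, that item has a single partner per round, so the comparisons compete for the good items.

Sentenac et al. (2021) found the optimal order as $\delta\to0$ for single pairs. For full matchings, their upper and lower bounds agree only in special regimes. We solve the problem on all instances and at finite confidence.

### 1.1 Related work

Rank-1 bandits were introduced by Katariya et al. (2017). Later work on the matching version concerns regret. Rodet & Gaudel (2022) remove a factor $\log N$ from the regret bound of Sentenac et al. (2021), and Tang et al. (2026) treat low-rank rewards. To our knowledge, the identification bounds of 2021 have not been improved. General methods for pure exploration (Garivier & Kaufmann, 2016; Jourdan et al., 2021) express the complexity as the value of a game and are optimal in the limit $\delta\to0$.

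At finite confidence we use the benchmark of Chen & Li (2016), which averages over relabelings of the instance. For best arm identification, it was recently determined up to constants by Aronow et al. (2026); see also Yao et al. (2026). Our lower bound splits the error probability among the gaps, as Ren et al. (2019) do for ranking. Parallel sampling is studied by Jun et al. (2016) and Thananjeyan et al. (2021), with resources that are known and interchangeable. Wu et al. (2022) rank items using evaluators of unknown quality, but a good evaluator can be reused freely.

Our formula is the optimal preemptive makespan on machines with different speeds (Horvath et al., 1977; Gonzalez & Sahni, 1978). When job sizes are unknown, deterministic schedulers lose a factor logarithmic in the number of machines (Shmoys et al., 1995). Our algorithm estimates the sizes by a random walk that can undo its mistakes, an idea from noisy search (Feige et al., 1994).

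### 1.2 Organization of the paper and our contributions

Section 2 defines the problem, Sections 3 and 4 state the results, and the appendices contain the proofs.

i) Theorem 3.1 gives the sample complexity of every instance in closed form, with no instance-dependent remainder. The earlier upper bound can exceed it by a factor of order $N^2$. The earlier lower bounds can fall short of it by a factor of order $\sqrt N$.

ii) Corollary 3.2 gives the speed-up obtained from sampling $b$ pairs per round instead of one.

iii) Theorem 4.1 analyzes an algorithm, Schedule-Id, that needs no knowledge of the instance. For $\delta\le1/b$, it is optimal on every instance up to a constant factor and an additive iterated-logarithm term.

iv) For larger $\delta$, the algorithm loses a factor of order at most $\log\log N$. Theorem 4.2 shows that, with full matchings, every algorithm loses the same factor on some instance.

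## 2. Objectives and problem statement

**Noise model.** There are $2N$ items, with $N\ge3$ and unknown values $u\in(0,1)^{2N}$. Let $W=uu^\top$. In each round, the learner chooses at most $b$ disjoint pairs and observes $X_{ij}=W_{ij}+\text{noise}$ for each of them. The case $b=1$ is *pair selection*. The case $b=N$ is *matching selection*, since any matching can be completed to a perfect one.

The noise is independent across pairs and rounds. Our upper bounds hold for all centered 1-sub-Gaussian noise, which covers Bernoulli rewards. Our lower bounds are for standard Gaussian noise.

**Optimal matching.** In the analysis, items are numbered so that $u_1\ge\dots\ge u_{2N}$. The optimal matching $m^*$ pairs $2k-1$ with $2k$. It is unique exactly when all the *boundary gaps*
$$\Delta_k=u_{2k}-u_{2k+1},\qquad k\in[N-1],$$
are positive, which we assume. Let $h_1\ge\dots\ge h_{N-1}$ be the numbers $\Delta_k^{-2}$ in decreasing order.

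**Pure exploration.** Throughout, $0<\delta\le1/4$. An algorithm is $\delta$-PAC if, on every instance, it stops and returns $m^*$ with probability at least $1-\delta$. Its number of rounds is $\tau_\delta$. The *sample complexity of the instance* $u$ is
$$\tau_b^*(u,\delta)=\inf_{\delta\text{-PAC algorithms}}\ \frac1{(2N)!}\sum_\pi\mathbb E_{u\circ\pi}[\tau_\delta],$$
where $\pi$ ranges over the permutations of the items and the noise is standard Gaussian. The algorithm in the infimum may be designed for the values in $u$, but it does not know which item carries which value.

**Constants.** The symbol $c_{\mathfrak u}$ denotes positive universal constants, which we have not optimized. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants.

## 3. Sample complexity of an instance

### 3.1 A scheduling formula

For speeds $s_1\ge s_2\ge\dots\ge0$ with $s_1>0$, and a vector $w$ of nonnegative job sizes, let
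$$\|w\|_s=\max_{A\ne\emptyset}\frac{\sum_{k\in A}w_k}{s_1+\dots+s_{|A|}}.$$
This is the shortest time in which the machines can finish the jobs, if a job may change machines but uses only one at a time. It is monotone, subadditive and symmetric in the entries of $w$.

Take the speeds $v=(u_1^2,\dots,u_b^2,0,0,\dots)$ and define
$$\Phi_b(\delta)=\big\|\big(h_k\log(k/\delta)\big)_{k\in[N-1]}\big\|_v,\qquad \Gamma_b=\|h\|_v=\max_{m\in[N-1]}\frac{h_1+\dots+h_m}{u_1^2+\dots+u_{\min(m,b)}^2}.$$

**Theorem 3.1.** *For every instance, every $b\in[N]$ and every $\delta\le1/4$,*
$$\tfrac1{16}\,\Phi_b(\delta)\le\tau_b^*(u,\delta)\le c_{\mathfrak u}\,\Phi_b(\delta).$$

The upper bound is proved in Appendix D and the lower bound in Appendix E.1.

Since $\Gamma_b\log(1/\delta)\le\Phi_b(\delta)\le\Gamma_b\log(N/\delta)$, the theorem gives
$$\tau_b^*(u,\delta)\asymp\Gamma_b\log(1/\delta)\qquad\text{whenever }\delta\le1/N.$$
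The $m$ hardest gaps cannot be resolved faster than the $m$ best items supply information. The theorem says that the worst of these bottlenecks is the only obstacle. In particular, discovering which items are good never changes the order of the sample complexity.

### 3.2 Pair selection versus matching selection

For single pairs, the formula reads $\Phi_1(\delta)=u_1^{-2}\sum_kh_k\log(k/\delta)$. Separating the sets with $|A|\le b$ from the others gives $\Phi_b=\max\{\Phi_N,\ u_1^2\Phi_1/(u_1^2+\dots+u_b^2)\}$. This yields the following statement.

**Corollary 3.2.** *The speed-up from sampling $b$ pairs per round is*
$$\frac{\tau_1^*(u,\delta)}{\tau_b^*(u,\delta)}\asymp\min\Big\{\frac{u_1^2+\dots+u_b^2}{u_1^2},\ \frac{\Phi_1(\delta)}{\Phi_N(\delta)}\Big\}.$$

Sentenac et al. (2021) suggest that full matchings need about as many pair evaluations as single pairs do. This holds exactly when both terms of the minimum are of order $N$ at $b=N$. If $u_1^2\gtrsim\sum_iu_i^2$, full matchings give only a constant speed-up, even when all boundary gaps are equal.

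**Comparison with the earlier bounds.** For $b=N$, Sentenac et al. (2021) bound the coefficient of $\log(1/\delta)$ from above by $\max_k(\mu_k\Delta_k)^{-2}$, where $\mu_k=\frac1{2N}\sum_{i\ne2k,2k+1}u_i$. They refine this when one gap is much smaller than all others. Their lower bounds are, up to constants, the terms $m=1$ and $m=N-1$ of $\Gamma_N$.

In the two examples below, $u_1=1/2$, some boundary gaps equal $\Delta\to0$, and the others stay bounded away from zero.

- Let all other values be at most $1/N$, and let two gaps equal $\Delta$. Then $\Gamma_N\asymp\Delta^{-2}$, while the upper bound is of order $N^2\Delta^{-2}$.
- Let all other values be of order $N^{-1/4}$, and let $\lceil\sqrt N\rceil$ gaps equal $\Delta$. Then $\Gamma_N\asymp\sqrt N\Delta^{-2}$, while both lower bounds are of order $\Delta^{-2}$.

## 4. Adapting to an unknown instance

### 4.1 Schedule-Id algorithm

The learner initially knows neither the speeds, nor which items lie next to each gap, nor the job sizes.

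The speeds are cheap to estimate. Since $2N$ values share a bounded interval, many boundary gaps are small. This makes $\Phi_b(\delta)$ large enough to pay for a uniform exploration of all pairs.

To locate the gaps, the algorithm maintains a partial order that determines each rank to within $d$, and it repeatedly halves $d$. Each halving involves blocks of $O(d)$ nearby items. Separating items that are $d/2$ ranks apart needs only coarse measurements, so the costs of the halvings form a convergent series.

Finally, each block searches for the precision it needs by a random walk. The fastest machines always go to the blocks whose walks have made the fewest steps.

> **Algorithm Sketch 1: Schedule-Id**
>
> 1. Estimate the values roughly and group the items into machines.
> 2. Let $d$ be the least power of two with $d\ge2N$. While $d\ge4$:
>    - cover the current order by blocks of at most $4d$ items;
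>    - measure each block until each of its items is incomparable with fewer than $d/2$ others in it;
>    - halve $d$.
> 3. Resolve the remaining comparisons across boundaries and output the matching.

Define
$$\kappa=\log\Big(2+\frac{\log b}{\log(1/\delta)}\Big),\qquad \omega=\frac{h_1}{u_1^2}.$$
Note that $4\le\omega\le\Gamma_b$.

**Theorem 4.1 (upper bound).** *Schedule-Id takes only $N$, $b$ and $\delta$ as input. It is $\delta$-PAC, and on every instance*
$$\mathbb E[\tau_\delta]\le c_{\mathfrak u}\big(\kappa\,\Phi_b(\delta)+\omega\log\log\omega\big).$$

The proof occupies Appendices A to D. The additive term involves only the smallest gap. It has the form of the term that is unavoidable with two arms (Farrell, 1964). The factor $\kappa$ is at most $\log3$ when $\delta\le1/b$, which always holds for pair selection.

### 4.2 The price of adaptation

With full matchings and constant $\delta$, the factor $\kappa$ is of order $\log\log N$. No algorithm avoids it.

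**Theorem 4.2 (lower bound).** *Let $b=N$ and $\delta\le1/4$, and let the noise be standard Gaussian. For every $\delta$-PAC algorithm, there is an instance on which*
$$\mathbb E[\tau_\delta]\ge c_{\mathfrak u}\,\kappa\,\big(\Phi_N(\delta)+\omega\log\log\omega\big).$$

The second term is included to show that the loss is separate from the iterated-logarithm effect. In the construction (Appendix E.2), the items form about $\kappa$ tiers, and better tiers are much smaller. A hard gap can get substantial help from a better tier only after it has been told apart from many easier gaps. Each such promotion takes about as long as the whole optimal schedule.

## References

Aronow, P. M., Kallus, N., and Lopatto, P. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

Chen, L. and Li, J. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

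Chen, L. and Li, J. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. In *COLT*, 2016.

Farrell, R. H. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 35, 1964.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM J. Comput.*, 23, 1994.

Garivier, A. and Kaufmann, E. Optimal best arm identification with fixed confidence. In *COLT*, 2016.

Gonzalez, T. and Sahni, S. Preemptive scheduling of uniform processor systems. *J. ACM*, 25, 1978.

Horvath, E. C., Lam, S., and Sethi, R. A level algorithm for preemptive scheduling. *J. ACM*, 24, 1977.

Johari, R., Kamble, V., Krishnaswamy, A. K., and Li, H. Exploration vs. exploitation in team formation. arXiv:1809.06937, 2018.

Jourdan, M., Mutný, M., Kirschner, J., and Krause, A. Efficient pure exploration for combinatorial bandits with semi-bandit feedback. In *ALT*, 2021.

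Jun, K.-S., Jamieson, K., Nowak, R., and Zhu, X. Top arm identification in multi-armed bandits with batch arm pulls. In *AISTATS*, 2016.

Katariya, S., Kveton, B., Szepesvári, C., Vernade, C., and Wen, Z. Stochastic rank-1 bandits. In *AISTATS*, 2017.

Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

Marshall, A. W., Olkin, I., and Arnold, B. C. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.

Ren, W., Liu, J., and Shroff, N. On sample complexity upper and lower bounds for exact ranking from noisy comparisons. In *NeurIPS*, 2019.

Rodet, M. and Gaudel, R. Unimodal mono-partite matching in a bandit setting. arXiv:2208.01511, 2022.

Sentenac, F., Yi, J., Calauzènes, C., Perchet, V., and Vojnović, M. Pure exploration and regret minimization in matching bandits. In *ICML*, 2021.

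Shmoys, D. B., Wein, J., and Williamson, D. P. Scheduling parallel machines on-line. *SIAM J. Comput.*, 24, 1995.

Tang, Z., Chen, W., and Xu, K. Match made with matrix completion: Efficient learning under matching interference. arXiv:2601.06982, 2026.

Thananjeyan, B., Kandasamy, K., Stoica, I., Jordan, M. I., Goldberg, K., and Gonzalez, J. E. Resource allocation in multi-armed bandit exploration: Overcoming sublinear scaling with adaptive parallelism. In *ICML*, 2021.

Wu, Y., Jin, T., Lou, H., Xu, P., Farnoud, F., and Gu, Q. Adaptive sampling for heterogeneous rank aggregation from noisy pairwise comparisons. In *AISTATS*, 2022.

Yao, J., Zhao, J., and Zhou, X. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

## Appendix A. Calibrate procedure

From now on we write $\Phi=\Phi_b$. Since $\log(k/\delta)\ge1$,
$$\Phi(\delta/t)\le(1+\log t)\,\Phi(\delta)\qquad\text{for }t\ge1.\tag{1}$$
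If an instruction below cannot be carried out, the run idles forever. This happens only outside the success events of our lemmas.

### A.1 Description

A round-robin tournament samples every pair once in at most $4N^2/b$ rounds. Hence all off-diagonal entries of $W$ can be estimated within $\varepsilon\le1$, with failure probability $\delta'$, in $\lesssim\frac{N^2}{b\varepsilon^2}\log\frac N{\delta'}$ rounds.

Let $\theta=u_1u_3$. This is the maximum, over the rows of $W$, of the second largest off-diagonal entry. Let $\eta=1/(10\sqrt N)$. The parameter $\varepsilon_0$ equals 1 unless stated otherwise.

> **Calibrate**
>
> 1. For $t=1,2,\dots$, estimate $W$ within $\varepsilon_02^{-t}$, with failure probability $\delta/(8t^2)$. Stop once the plug-in estimate of $\theta$ satisfies $\hat\theta\ge3\varepsilon_02^{-t}$.
> 2. Compute a fresh estimate $\hat W$ within $\varepsilon=\eta\hat\theta/6$, with failure probability $\delta/4$. Find distinct items $a,j,j'$ such that $\hat W_{aj},\hat W_{aj'}\ge0.6\,\hat\theta$ and all the following numbers lie in $[-2,2]$:
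> $$\lambda_a=1,\qquad\lambda_j=\hat W_{jj'}/\hat W_{aj'},\qquad\lambda_i=\hat W_{ij}/\hat W_{aj}\quad(i\ne a,j).$$
> 3. List the items as $r_1,r_2,\dots$ by decreasing $\lambda$. For each $l\ge3$ with $\lambda_{r_l}\ge2\eta$, create a *machine* with *references* $\{r_{l-2},r_{l-1},r_l\}$ and speed $\lambda_{r_l}^2$.
> 4. If $\lambda_{r_3}<1/2$, *set aside* $r_1$ and create a machine with the single reference $r_1$ and speed $\lambda_{r_1}^2$.
> 5. Keep at most $b$ machines, the fastest ones. Let $s_1\ge s_2\ge\cdots$ be their speeds, padded with zeros, and let $S_m=s_1+\dots+s_m$.

### A.2 Guarantees

**Lemma A.1.** *We have $\omega\gtrsim N^2/\theta^2$ and $\Phi(\delta)\gtrsim\frac{N^3}{b\theta^2}\log\frac N\delta\ge N^2\log\frac N\delta$.*

*Proof.* The gaps $\Delta_2,\dots,\Delta_{N-1}$ sum to at most $u_3$. So at least $k_0=\lceil(N-2)/2\rceil\ge N/6$ of them are at most $2u_3/(N-2)\le6u_3/N$. Thus $h_1\ge h_{k_0}\ge N^2/(36u_3^2)$. For the second claim, take $A=[k_0]$ in the definition of $\Phi$ and bound the denominator by $bu_1^2$. ∎

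**Lemma A.2.** *For any $\varepsilon_0\in(0,1]$, with probability at least $1-\delta/2$, Calibrate terminates and:*

*(a) $1/4\le s_1\le4$, $u_a\ge u_1/3$, and $u_r/(u_a\lambda_r)\in[1/2,3/2]$ for every reference $r$;*

*(b) an item that is set aside is one of the two best;*

*(c) $\|w/u_a^2\|_s\le47\|w\|_v$ for all $w$;*

*(d) it uses $\lesssim\Phi(\delta)+\omega\log\log\omega$ rounds if $\varepsilon_0=1$, and $\lesssim\Phi(\delta)$ rounds if $\varepsilon_0=\theta/2$.*

*Proof.* With the stated probability, all estimates have their prescribed accuracy. Step 1 then stops no later than the first $t$ with $\varepsilon_02^{-t}\le\theta/4$, and $2\hat\theta/3\le\theta\le4\hat\theta/3$.

Since $\varepsilon\le\hat\theta/60$, the triple $(1,2,3)$ is admissible in Step 2. For any admissible triple, $W_{aj},W_{aj'}\ge\hat\theta/2$. Therefore, for $i\ne a,j$,
$$\Big|\lambda_i-\frac{u_i}{u_a}\Big|=\frac{|\lambda_iW_{aj}-W_{ij}|}{W_{aj}}\le\frac{3\varepsilon}{\hat\theta/2}=\eta.$$
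The same holds for $i=j$, using $j'$. Together with $1\le\lambda_{r_1}\le2$, this gives (a). If $r_1$ is set aside, then $u_{r_1}/u_a\ge1-\eta>1/2+\eta>u_{r_l}/u_a$ for all $l\ge3$, which gives (b).

Sorting preserves the bound, so $|u_l/u_a-\lambda_{r_l}|\le\eta$. Hence $u_l^2/u_a^2\le5$ for $l\le2$. For $l\ge3$, this ratio is at most $\frac94\lambda_{r_l}^2$ if $l$ defines a machine, and at most $9\eta^2\le1/N$ otherwise. For $m\le b$ we obtain
$$(u_1^2+\dots+u_m^2)/u_a^2\le11+\tfrac94S_m\le47S_m,$$
which gives (c).

If Step 1 stops at $t$, the number of rounds is $\lesssim\frac{N^2}{b\theta^2}\log t+\frac{N^3}{b\theta^2}\log\frac N\delta$. We have $t\lesssim\log(2/\theta)$ if $\varepsilon_0=1$, and $t=1$ if $\varepsilon_0=\theta/2$. Lemma A.1 now gives (d). ∎

In Appendices B to D we condition on this event.

The algorithm keeps *records* $i\succ j$, and a record is *true* if $i<j$. Two items are *incomparable* if no record relates them. An item that is set aside is immediately recorded above all others. If it is item 2, we exchange the names of items 1 and 2 when speaking of ranks. The remaining items are still sorted, and the difference across boundary $k$ is still at least $\Delta_k$.

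## Appendix B. Measuring and scheduling

### B.1 Readings

Fix integers $\beta\ge2$ and $q\ge1$, and put $\Lambda=8\log\beta+40$. A *block* is a set of more than $q$ and at most $\beta$ items, none of them set aside. Blocks that are processed together are disjoint.

A machine *serves* an item by pairing it once with each of its references, other than the item itself. Suppose that the machines serve distinct items. Each item is a reference of at most three machines, so the required pairs form a multigraph of degree at most 6. Greedy edge coloring splits it into 11 matchings. Each matching contains at most one pair per machine, hence at most $b$ pairs.

So in one *period* of $11\beta$ rounds, every machine can serve all items of one block, with distinct machines serving distinct blocks. A block served for a period by a machine of speed $s_l$ receives *work* $s_l$.

Put $x_i=u_au_i$. For distinct $i,j$ in a served block, the machine has a reference $r\notin\{i,j\}$. The statistic $(X_{ir}-X_{jr})/\lambda_r$ has mean $\gamma(x_i-x_j)$ with $\gamma\in[1/2,3/2]$. Its noise is sub-Gaussian with variance proxy $2/\lambda_r^2\le2/s_l$.

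A *reading of size $w$* of a block is a collection of periods with total work at least $w$. To *open* the reading, average these statistics with weights proportional to work. The result is an antisymmetric array
$$Y_{ij}=\gamma_{ij}(x_i-x_j)+\xi_{ij},\qquad\gamma_{ij}\in[1/2,3/2].$$

Distinct readings use distinct observations, and no decision depends on a reading before it is opened. Conditionally on everything opened earlier, $\xi_{ij}$ is therefore sub-Gaussian with variance proxy $2/w$. A union bound shows that $\xi^*=\max|\xi_{ij}|$ satisfies
$$\mathbb P\big(\xi^*\ge\sqrt{\Lambda y/w}\big)\le\beta^2e^{-\Lambda y/4}\le e^{-10y}\qquad\text{for }y\ge1.\tag{2}$$

For an array $Z$ on a block $B$, define its *margin*
$$\operatorname{mar}(Z)=\min_{i\in B}\ \big(q\text{-th smallest of the }|Z_{ij}|,\ j\in B\setminus\{i\}\big).$$
Let $\sigma_B<1$ be the margin of $(x_i-x_j)$. It is positive for all the blocks that we use. The *hardness* of $B$ is $g_B=\Lambda/\sigma_B^2\ge40$. For any reading,
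$$\tfrac12\sigma_B-\xi^*\le\operatorname{mar}(Y)\le\tfrac32\sigma_B+\xi^*.\tag{3}$$

A block is *settled* if each of its items is incomparable with fewer than $q$ others in the block. To *certify with parameter $y\ge1$* is to open a reading of size $w$ and record $i\succ j$ whenever $Y_{ij}>\sqrt{\Lambda y/w}$.

**Lemma B.1.** *With probability at least $1-e^{-10y}$, certification makes only true records and, if $w\ge25g_By$, settles $B$.*

*Proof.* Let $z=\sqrt{\Lambda y/w}$. By (2), we may assume $\xi^*<z$. Then $Y_{ij}>z$ implies $x_i>x_j$. If $w\ge25g_By$, then $z\le\sigma_B/5$, and (3) gives $\operatorname{mar}(Y)>z$. ∎

### B.2 Two scheduling lemmas

The first lemma is a discrete form of the classical makespan formula.

**Lemma B.2.** *Readings of known sizes $w_1,\dots,w_m$ of $m$ blocks can be collected in at most $\|w\|_s+m$ periods.*

*Proof.* For every $k$, any $k$ entries of $w/\|w\|_s$ sum to at most $S_k$. By the standard characterization of weak majorization (Marshall et al., 2011), there is an $m\times m$ doubly stochastic matrix $P$ with $w_j\le\|w\|_s\sum_lP_{jl}s_l$ for all $j$. Join block $j$ to machine $l$ by $\lceil\|w\|_sP_{jl}\rceil$ edges. This bipartite multigraph has degree at most $\|w\|_s+m$. By König's edge-coloring theorem, it splits into at most that many matchings. Use one matching per period. ∎

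The second lemma handles unknown sizes. There are $m$ jobs, each a sequence of $L$ *tasks*. The size of a task is revealed when it starts. The task ends with the first period at which its accumulated work reaches its size.

The *least-progress rule* sorts the unfinished jobs in each period by increasing number of completed tasks, breaking ties by job index. The $l$-th job in this order gets machine $l$.

**Lemma B.3.** *Suppose that the size $c$ of each task of job $j$ satisfies $\mathbb P(c>\mu_j(1+z)\mid\text{past})\le e^{-z}$ for all $z\ge0$. Under the least-progress rule, the probability that some job is unfinished after $t$ periods is at most*
$$m\,2^{L+2}\exp\Big(-\frac t{16\|\mu\|_s+128m}\Big).$$

*Proof.* Replace each $\mu_j$ by $\mu_j+\bar\mu+4$, where $\bar\mu$ is their average. The new norm is at most $2\|\mu\|_s+16m$. The new values satisfy $\mu_j\ge s_1$ and $\sum_j\mu_j\le2m\min_j\mu_j$. It suffices to prove the bound for them, with denominator $8\|\mu\|_s$.

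*Reduction to independent sizes.* When task $k$ of job $j$ starts, a quantile coupling bounds its size by $\mu_j(1+E_{jk})$, where $E_{jk}$ is a standard exponential independent of the past. Each entry of the array $(E_{jk})$ is filled with a fresh variable, so the entries are independent.

Increasing the sizes cannot make any task end earlier. To see this, order the tasks lexicographically by $(k,j)$ and use induction along this order. In any period, a task in progress is on machine $1+n$, where $n$ counts the other jobs that have an unfinished task earlier in the order. By induction, larger sizes can only increase $n$ and delay the start of the task. This proves the claim. We may therefore assume that the sizes equal $\mu_j(1+E_{jk})$.

*A potential.* Let $F_t=\sum_{j,k}2^{-k}\cdot(\text{remaining size of task }k\text{ of job }j\text{ after }t\text{ periods})$. Let $\mathcal F_t$ record which tasks ended in each of the first $t$ periods. Put $\pi_j=2^{-k}$ if job $j$ is at task $k$, and $\pi_j=0$ if it is finished.

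Given $\mathcal F_t$, the remaining size of an unfinished task of job $j$ is a constant in $[0,\mu_j]$ plus an exponential with mean $\mu_j$. Hence
$$\mathbb E[F_t\mid\mathcal F_t]\le4\sum_j\pi_j\mu_j.$$
A period on machine $l$ reduces this remaining size by at least $\mu_j(1-e^{-s_l/\mu_j})\ge s_l/2$ in expectation.

Let $l(j)$ be the machine of job $j$. For every $z>0$, the jobs with $\pi_j\ge z$ occupy the fastest machines, so $\sum_{\pi_j\ge z}s_{l(j)}\ge\sum_{\pi_j\ge z}\mu_j/\|\mu\|_s$. Integrating over $z$ gives
$$\mathbb E[F_t-F_{t+1}\mid\mathcal F_t]\ge\frac12\sum_j\pi_js_{l(j)}\ge\frac{\sum_j\pi_j\mu_j}{2\|\mu\|_s}\ge\frac{\mathbb E[F_t\mid\mathcal F_t]}{8\|\mu\|_s}.$$
Thus $\mathbb E[F_t]\le2\big(\sum_j\mu_j\big)e^{-t/(8\|\mu\|_s)}$. If a job is unfinished, then $\mathbb E[F_t\mid\mathcal F_t]\ge2^{-L}\min_j\mu_j$. Markov's inequality concludes the proof. ∎

## Appendix C. Probe and Settle procedures

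### C.1 Probe

Probe receives a family $\mathcal B$ of $m$ blocks, a target $n\in[m]$, a budget $T\ge1$ and a parameter $y\ge\log(4m)$. It tries to leave fewer than $n$ blocks unsettled. Put
$$R=\lceil\log_2m\rceil,\qquad L=\lceil20y\rceil\ge4R,\qquad w_\ell=2^{\ell-R}\,TS_n/n\quad(0\le\ell\le R).$$

> **Probe**$(\mathcal B,n,T,y)$
>
> 1. Each block starts at level $\ell=0$ and makes $L$ steps. A step has two parts.
>    - *Task.* Collect the readings that are missing for the block to hold one unopened reading of each size $w_0,\dots,w_\ell$. The size of the task is 4 plus the sum of the missing sizes. Tasks are scheduled by the least-progress rule.
>    - *Move.* Open the reading of size $w_\ell$. Move down one level if $\operatorname{mar}(Y)>2\sqrt{\Lambda/w_\ell}$, and up one level otherwise. A move out of $\{0,\dots,R\}$ leaves $\ell$ unchanged.
> 2. Let $\hat w_B$ be a median of the $L$ sizes opened by block $B$. Collect readings of sizes $200y\hat w_B$ using Lemma B.2, and certify each block with parameter $y$.
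>
> Abort after $c_1Ty$ periods, where $c_1$ is a large universal constant.

After a downward move, at most the reading of size $w_0$ is missing. After an upward move from $\ell$, at most those of sizes $w_\ell$ and $w_{\ell+1}$ are missing. The extra 4 units of work let two readings use separate periods.

Keeping the lower readings in stock makes downward moves cheap. This is why Lemma B.3 applies even after a block has climbed too high.

**Lemma C.1.** *Let $g_1\ge\dots\ge g_m$ be the hardnesses of the blocks, and let $f=(\min(g_k,g_n))_{k\le m}$. With probability at least $1-3me^{-10y}$, Probe makes only true records and, if $T\ge m+\|f\|_s$, leaves fewer than $n$ blocks unsettled.*

*Proof.* By Lemma B.1, some certification fails with probability at most $me^{-10y}$. This proves the first claim. Now assume $T\ge m+\|f\|_s$, and consider the procedure without its time limit.

*The walks.* Fix a block with hardness $g$ and margin $\sigma$. Write $z=\sqrt{\Lambda/w_\ell}$, so that $\sigma=z\sqrt{w_\ell/g}$. We call two kinds of moves *errors*, and bound their conditional probabilities by (2) and (3).

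- A downward move when $w_\ell\le g/4$. Here $\sigma\le z/2$, so the move requires $\xi^*\ge z$. Its probability is at most $e^{-10}$.
- An upward move when $w_\ell\ge64g$. Here $\sigma\ge8z$, so the move requires $\xi^*\ge\sigma/4$. Its probability is at most $e^{-w_\ell/(2g)}\le e^{-10}$.

Let $J$ be the set of levels with $\min(g/8,w_R)\le w_\ell\le\max(128g,w_0)$. It is a nonempty interval. A move that is not an error stays in $J$ if it starts there, and otherwise gets one level closer to $J$. So if there are $E$ errors, at most $R+2E$ steps start outside $J$.

We have $\mathbb P(E\ge L/8)\le2^Le^{-10L/8}\le e^{-10y}$. Outside this event, more than half of the steps start in $J$. Then
$$\min(g_B/8,w_R)\le\hat w_B\le\mu_B,\qquad\text{where }\mu_B=4+w_0+192\min(g_B,w_R).\tag{4}$$

*The task sizes.* The first task, and any task after a downward move, has size at most $4+w_0\le\mu_B$. A task after an upward move from $\ell$ has size at most $4+3w_\ell$. This is at most $\mu_B$ if $w_\ell<64g$. Otherwise it is at most $\mu_B(1+w_\ell/(2g))$, and the move has conditional probability at most $e^{-w_\ell/(2g)}$. So Lemma B.3 applies, the past being everything before the reading that decides the move is opened.

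*The duration.* A vector of $n$ entries equal to $w_R$ has norm $T$. The vector $f$ has $n$ entries equal to $g_n$ and norm at most $T$, so $g_n\le w_R$. Splitting off the first $n$ entries shows that $\|(\min(g_k,w_R))_k\|_s\le2T$. Also, $mw_0/s_1\le w_R/s_1\le T$ and $4m/s_1\le16T$. Hence $\|\mu\|_s\lesssim T$.

By Lemma B.3, Step 1 takes $\lesssim Ty$ periods except with probability $e^{-10y}$. By (4) and Lemma B.2, Step 2 also takes $\lesssim Ty$ periods. So the time limit is not reached if $c_1$ is large enough.

Finally, every block with $g_B\le g_n$ has $200y\hat w_B\ge25g_By$ by (4), and is settled by Lemma B.1. Fewer than $n$ blocks have $g_B>g_n$. ∎

### C.2 Settle

Settle doubles the budget of Probe until it succeeds. Giving the $t$-th attempt an error probability $\delta/t^2$ would make every block pay an iterated logarithm. Instead, a single *scout* block runs ahead, and the other attempts count down to the scale it has reached.

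> **Settle**$(\mathcal B,\delta)$
>
> Set $p=0$. While some block is unsettled, perform the following *stage*.
>
> 1. Let $\mathcal B'$ be the unsettled blocks and $m=|\mathcal B'|$. Set $n=\lceil\sqrt m\rceil$ if $m>1/\delta$, and $n=1$ otherwise.
> 2. For $t=1,2,\dots$, as long as at least $n$ blocks are unsettled:
>    - If $t>p+m$, choose an unsettled block $B$ as scout. Until $B$ is settled, increase $p$ by one and run Probe$(\{B\},1,2^p,\log(p/\delta))$.
>    - Run Probe$\big(\mathcal B',n,2^t,\log(m(p+m+1-t)/\delta)\big)$.

**Proposition C.2.** *Let $g_1\ge\dots\ge g_M$ be the hardnesses of the blocks, and let $\Psi=\|(g_k\log(k/\delta))_k\|_s$. With probability at least $1-\delta/2$, Settle makes only true records and settles all blocks in*
$$\lesssim\ \kappa\Psi+M\log(M/\delta)+g_1\log\log g_1\quad\text{periods.}$$

*Proof. Failure probability.* Scout calls have distinct values of $p$, and stages have distinct values of $m$. Each scout settles a block, so the non-scout calls of a stage use at most $m+1$ values of $p$. For each of these values, the integers $j=p+m+1-t\ge1$ are distinct. By Lemma C.1, the probability that some call fails is at most
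$$\sum_{p\ge1}3(\delta/p)^{10}+\sum_{m,j\ge1}3m(m+1)\big(\delta/(mj)\big)^{10}\le\delta/2.$$
Assume from now on that no call fails.

*Scouts.* For a stage with parameters $(m,n)$, put $f=(\min(g_k,g_n))_{k\le m}$. The $k$-th largest hardness in $\mathcal B'$ is at most $g_k$, so the stage ends at the latest once $2^t\ge m+\|f\|_s$.

Let $p^*=\lceil\log_2(1+g_1/s_1)\rceil$. Since $m+\|f\|_s\le m2^{p^*}$, every stage has $t\le p^*+m$. Hence a scout is chosen only when $p<p^*$, and by Lemma C.1 it is settled by the time $p=p^*$. So $p\le p^*$ throughout. The total cost of the scouts is
$$\lesssim2^{p^*}\log(p^*/\delta)\lesssim\Psi+g_1\log\log g_1.$$

*One stage.* We have $\log(p+m+1-t)\le\log(m+1)+(p^*-t)_+/m$. So the non-scout calls of a stage cost
$$\lesssim(m+\|f\|_s)\log(m/\delta)+2^{p^*}/m.$$
Every stage but the last has $m>4$, and the next stage has fewer than $\sqrt m<m/2$ blocks. Thus the terms $m\log(m/\delta)$ and $2^{p^*}/m$ sum to $\lesssim M\log(M/\delta)+\Psi$ over all stages. It remains to sum the terms $\|f\|_s\log(m/\delta)$.

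For $k\ge n/2$ we have $m\le k^2/\delta$, and so $\log(m/\delta)\le2\log(k/\delta)$. The first $n$ entries of $f$ are equal, and at least half of them have $k\ge n/2$. It follows that
$$\|f\|_s\log\frac m\delta\le4\Psi,\qquad\sum_{k\le m}f_k\log\frac m\delta\le4\sum_{n/2\le k\le m}g_k\log\frac k\delta.\tag{5}$$

*Stages with $n<b$.* Apart from possibly the last stage, these have $1/\delta<m<b^2$. Since $\log m$ at least halves at each stage, there are $\lesssim\kappa$ of them. By the first bound in (5), they contribute $\lesssim\kappa\Psi$.

*Stages with $n\ge b$.* The ratio $k/S_k$ is nondecreasing, and $S_k=S_b$ for $k\ge n$. Hence $\|f\|_s=\sum_kf_k/S_b$. A stage that is followed by two more has $m>16$, and the second of these has fewer than $m^{1/4}<n/2$ blocks. So each index $k$ lies in at most two of the ranges $[n/2,m]$. By the second bound in (5), these stages contribute at most $8\sum_kg_k\log(k/\delta)/S_b\le8\Psi$. ∎

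## Appendix D. Schedule-Id algorithm

### D.1 Algorithm description and pseudo-code

Let $\delta_d=\delta/(4d)$. Sets with at most $q$ items need no measurement and are omitted from the calls below.

> **One run with parameter $\delta$**
>
> 1. Run Calibrate. Let $d$ be the least power of two with $d\ge2N$.
> 2. While $d\ge4$:
>    - Compute $\operatorname{pos}(i)=1+\#\{j:j\succ i\}$ for all $i$.
>    - Record $i\succ j$ whenever $\operatorname{pos}(j)\ge\operatorname{pos}(i)+d$.
>    - For $0\le k\le2N/d$, let $B_k$ consist of the items, not set aside, with $(k-1)d<\operatorname{pos}(i)\le(k+2)d$.
>    - For each residue of $k$ modulo 3, run Settle on the corresponding blocks, with $\beta=4d$, $q=d/2$ and error parameter $\delta_d$.
>    - Halve $d$.
> 3. Now $d=2$. Take the transitive closure of the records and recompute $\operatorname{pos}$. Run Settle on the incomparable pairs of even position, with $\beta=2$, $q=1$ and error parameter $\delta_2$.
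> 4. Sort the items consistently with the records and pair them consecutively.

To obtain bounds in expectation, we interleave runs as in Chen & Li (2015). For $i\ge1$, run $i$ has parameter $\delta/4^i$ and plays the rounds that are odd multiples of $2^{i-1}$. Schedule-Id returns the first answer given by any run.

### D.2 Proof of Theorem 4.1

Consider first a single run with parameter $\delta$. The error parameters of its calls to Settle sum to at most $\delta/2$. So with probability at least $1-\delta$, Calibrate and all these calls succeed. We work on this event.

*Correctness.* We claim that, at the start of the iteration with parameter $d$, all records are true and each item is incomparable with fewer than $d$ others. This holds initially. When it holds,
$$i-d<\operatorname{pos}(i)\le i.$$
Hence the records made from positions are true. Moreover, $B_k$ lies in the window of ranks $((k-1)d,(k+3)d)$, so $|B_k|\le4d$. Blocks with the same residue are disjoint.

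If $kd<\operatorname{pos}(i)\le(k+1)d$, then every item still incomparable with $i$ lies in $B_k$. Once $B_k$ is settled, there are fewer than $d/2$ such items. This proves the claim by induction.

At Step 3, each item is therefore incomparable with at most one other. After the transitive closure, an incomparable pair must have the form $\{i,i+1\}$, because an item ranked between the two would be comparable with both. Both members then have position $i$. So Step 3 resolves exactly the pairs that cross a boundary, and the output is $m^*$.

*Hardness of the blocks.* For a block $B$ of Step 2, let $\Delta(B)$ be the smallest boundary gap inside its window of ranks. Some $q+1$ items of $B$ have their $x$-values in an interval of length $2\sigma_B$. They span at least $q$ consecutive rank differences, and at least $q/2=d/4$ of these are boundaries. Thus $\sigma_B\ge du_a\Delta(B)/8$. The same bound holds in Step 3, with $\Delta(B)$ the boundary gap that the pair crosses.

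Since $u_a\ge u_1/3$, we get
$$g_B\le\bar g_B:=\frac{576\,\Lambda}{(d\,u_1\Delta(B))^2}.$$
Within one call, a boundary lies in at most two windows. So the $j$-th largest of the $\bar g_B$ satisfies $\bar g_j\lesssim\frac{\log d}{d^2}\,h_{\lceil j/2\rceil}/u_1^2$. Duplicating every entry of a vector at most doubles its norm. Using $u_a\le u_1$, Lemma A.2(c) and (1), we obtain
$$\big\|(\bar g_j\log(j/\delta_d))_j\big\|_s\lesssim\frac{\log^2d}{d^2}\,\Phi(\delta),\qquad\bar g_1\lesssim\frac{\log d}{d^2}\,\omega.\tag{6}$$

*Duration of a run.* A call has $\lesssim N/d$ blocks, and a period lasts at most $44d$ rounds. Decreasing $\delta$ can only decrease $\kappa$. By Proposition C.2 and (6), a call takes
$$\lesssim\frac{\log^2d}d\big(\kappa\Phi(\delta)+\omega\log\log\omega\big)+N\log\frac N\delta\quad\text{rounds.}$$
We sum over the powers of two $d<4N$. The coefficients $\log^2d/d$ have a bounded sum. The last terms sum to $\lesssim N\log N\log(N/\delta)$, which is $\lesssim\Phi(\delta)$ by Lemma A.1. Adding the cost of Calibrate, the run ends within
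$$T(\delta)=c_{\mathfrak u}\big(\kappa\Phi(\delta)+\omega\log\log\omega\big)\quad\text{rounds.}$$

*Interleaving.* All runs succeed with probability at least $1-\delta/3$, so Schedule-Id is $\delta$-PAC. If run $i$ succeeds, then $\tau_\delta\le2^iT(\delta/4^i)\lesssim i2^iT(\delta)$ by (1). The probability that runs $1,\dots,i-1$ all fail is at most $4^{1-i}$. Hence
$$\mathbb E[\tau_\delta]\lesssim T(\delta)\sum_{i\ge1}i2^{-i}\lesssim T(\delta).\qquad∎$$

### D.3 Proof of the upper bound in Theorem 3.1

Fix the target instance $u$. We make two changes to a run. Both use only the sorted values of $u$.

First, Calibrate uses $\varepsilon_0=u_1u_3/2$.

Second, before each call to Settle, the run computes the numbers $\bar g_B$ from the target values. This is possible because the window of ranks of every block is known. For the block with the $j$-th largest value $\bar g_j$, put $y_j=\log(j/\delta_d)$. The run collects readings of sizes $25\bar g_jy_j$ using Lemma B.2, and certifies the blocks with parameters $y_j$. Settle then handles any block that is still unsettled.

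On any instance, these certifications fail with probability at most $\sum_j(\delta_d/j)^{10}\le\delta_d/2$. The call to Settle fails with probability at most $\delta_d/2$. So on every instance, the run still returns the optimal matching with probability at least $1-\delta$.

On a relabeling of $u$, we have $g_B\le\bar g_B$. By Lemma B.1, successful certifications then settle every block, and Settle does nothing. By (6) and Lemmas A.1, A.2(d) and B.2, a successful run takes
$$\lesssim\Phi(\delta)+\sum_d\Big(\frac{\log^2d}d\,\Phi(\delta)+N\Big)\lesssim\Phi(\delta)\quad\text{rounds.}$$
Interleaving as above gives a $\delta$-PAC algorithm with $\mathbb E_{u\circ\pi}[\tau_\delta]\lesssim\Phi(\delta)$ for every $\pi$. ∎

## Appendix E. Proofs of the lower bounds

### E.1 Proof of the lower bound in Theorem 3.1

Take a $\delta$-PAC algorithm and relabel the items uniformly at random before running it. The resulting algorithm is symmetric. Its expected duration $\mathbb E_u[\tau_\delta]$ equals the average in the definition of $\tau^*_b$, and we may assume that it is finite.

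*Supply of information.* Whenever item $2k$ or $2k+1$ is paired with an item $j$, credit boundary $k$ with $u_j^2$. Let $D_k$ be its expected total credit. In one round, the items next to a set $A$ of boundaries have distinct partners, and there are at most $2\min(|A|,b)$ of them. Their total credit is thus at most $2(v_1+\dots+v_{|A|})$. Therefore
$$\|D\|_v\le2\,\mathbb E_u[\tau_\delta].$$

*Demand.* Let $p_k$ be the probability, under $u$, of returning $m^*$ with items $2k$ and $2k+1$ exchanged. These answers are wrong and distinct, so $\sum_kp_k\le\delta$.

Let $u'$ be the instance in which these two items exchange values. By symmetry, the algorithm returns $m^*$ with probability $p_k$ under $u'$. The Kullback–Leibler divergence from the transcript under $u$ to the transcript under $u'$ is at most $\Delta_k^2D_k/2$. By data processing (Kaufmann et al., 2016, Lemma 1), it is at least the binary divergence between the two probabilities of returning $m^*$. Since $p_k\le\delta\le1/4$,
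$$\tfrac12\Delta_k^2D_k\ge\tfrac34\log(1/p_k)-\log2\ge\tfrac14\log(1/p_k).$$
Reindex the $p_k$ in the order of the $h_k$. We have shown that
$$\big\|(h_k\log(1/p_k))_k\big\|_v\le4\,\mathbb E_u[\tau_\delta].\tag{7}$$

*Eliminating the $p_k$.* Fix $A=\{k_1<\dots<k_m\}$. For $i=1,\dots,m$ in turn, choose $j_i\le k_i$ with $p_{j_i}\le2\delta/k_i$, using no index more than twice. This is possible because more than $k_i/2\ge i/2$ indices qualify, while at most $(i-1)/2$ have already been used twice. Since $k_i/\delta\ge4$,
$$h_{j_i}\log(1/p_{j_i})\ge h_{k_i}\log\frac{k_i}{2\delta}\ge\frac12h_{k_i}\log\frac{k_i}\delta.$$
Summing over $i$ and using (7) gives $\sum_{k\in A}h_k\log(k/\delta)\le16(v_1+\dots+v_m)\,\mathbb E_u[\tau_\delta]$. Hence $\Phi(\delta)\le16\,\mathbb E_u[\tau_\delta]$. ∎

### E.2 Proof of Theorem 4.2

Suppose first that $\kappa$ is below a given universal constant, so that $\log(1/\delta)\gtrsim\log N$. The instance $u_i=1-i/(2N+1)$ has $\omega\lesssim N^2$, and hence $\omega\log\log\omega\lesssim\omega\log(1/\delta)\le\Phi(\delta)$. Theorem 3.1 gives the claim for one of its relabelings. We may therefore assume that $\kappa$, and thus $N$, is large.

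We use a standard change of measure. Let $\mathbb P$ and $\mathbb Q$ be the laws under two instances. Let $V_t$ be the sum of the squared differences of their means over the observations of the first $t$ rounds. If an event $E$ is determined at a bounded stopping time $\nu$, and $V_\nu\le V$ on $E$, then
$$\mathbb P(E)\le\sqrt{e^V\,\mathbb Q(E)}.\tag{8}$$
Indeed, if $Z_t$ is the likelihood ratio, then $Z_t^2e^{-V_t}$ is a $\mathbb Q$-martingale with mean one. Inequality (8) follows by applying Cauchy–Schwarz to $\mathbb E_{\mathbb Q}[Z_\nu\mathbf 1_E]$.

**A random instance.** Let $K=N-1$ and $H=N^8$, and let $c_0$ be a large constant. Put $M_p=K^{4^{p-P}}$ for $0\le p\le P$, where $P$ is the largest integer for which
$$M_0\ge\max\{1/\delta,\ \log N,\ c_0\}.$$
Then $4^P\le\log N$. By maximality,
$$4^P\gtrsim\min\Big\{\frac{\log N}{\log(1/\delta)},\sqrt{\log N}\Big\}\gtrsim e^{\kappa/2},$$
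so $P\gtrsim\kappa$. Put $M_{-1}=0$.

For $M_{p-1}<k\le M_p$, the items labeled $2k$ and $2k+1$ belong to *tier* $p$ and have center $z_k=2^{-p}(1-k/(4N))$. Item 1 is in tier 0 and has value $1-1/(8N)$. Item $2N$ is in tier $P$ and has value $\frac342^{-P}$.

Independently for each $k\in[K]$, draw a uniform sign $e_k$ and an independent *class* $C_k\in\{0,\dots,P\}$ with $\mathbb P(C_k\le p)=M_p/K$. The items labeled $2k$ and $2k+1$ receive the values
$$z_k+e_k\zeta_{C_k}\quad\text{and}\quad z_k-e_k\zeta_{C_k},\qquad\text{where }\zeta_p^2=\frac{4^p\log M_p}H.$$
We have $\zeta_p\le1/(16N^2)$, while the centers and the two extreme values are at least $1/(4N^2)$ apart. Hence $\Delta_k=2\zeta_{C_k}$. Every item of tier $p$ has squared value in $[4^{-p}/2,4^{-p}]$.

Call the instance *regular* if at least $M_0/2$ boundaries have class 0 and, for each $p$, at most $2M_p$ boundaries have class at most $p$. By Chebyshev's inequality, this has probability at least $7/8$.

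On a regular instance, if $h_j$ belongs to a boundary of class $p$, then $j\le2M_p$. So the item of rank $j$ has tier at most $p$, and
$$h_j\log(j/\delta)\le H4^{-p}\le2Hv_j.$$
Thus $\Phi(\delta)\le2H$. Also $\omega\le H/\log M_0$ and $\log\log H\lesssim\log M_0$. So every regular instance satisfies
$$\Phi(\delta)+\omega\log\log\omega\lesssim H.$$
It now suffices to find a regular instance with $\mathbb E[\tau_\delta]\ge t_0/2$, where $t_0=PH/100$.

**Hard boundaries are rarely promoted early.** Whenever one of the items $2k$, $2k+1$ is paired with an item of tier $p$, credit boundary $k$ with $4^{-p}$. A boundary gains at most 2 per round. Put $a_p=H4^{-p}/8$.

For $1\le p\le P$, let $E_{k,p}$ be the following event: after some round $t\le t_0$, the credit of $k$ is at most $a_p$, and at least $a_p/4$ of it comes from tiers $0,\dots,p-1$.

These tiers supply at most $\sum_{p'<p}3M_{p'}4^{-p'}\le24M_{p-1}4^{-p}$ credit per round. So $E_{k,p}$ holds for at most $8PM_{p-1}$ values of $k$. Since $\mathbb P(C_k=p)\ge M_p/(2K)$ and $P\le M_{p-1}=M_p^{1/4}$,
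$$\frac1K\sum_k\mathbb P(E_{k,p}\mid C_k=p)\le\frac{16PM_{p-1}}{M_p}\le16M_p^{-1/2}.$$

Now change $C_k$ from $p$ to 0, keeping all other parameters fixed. The mean of a pair containing one of the items $2k$, $2k+1$ changes by at most $\zeta_p$ times the value of the partner. This also holds for the pair $\{2k,2k+1\}$, whose mean changes by at most $\zeta_p^2$. So (8) applies to $E_{k,p}$, at the first round witnessing it, with $V=\zeta_p^2a_p=\frac18\log M_p$. Averaging and using Jensen's inequality gives
$$\frac1K\sum_k\mathbb P(E_{k,p}\mid C_k=0)\le4M_p^{-3/16}.\tag{9}$$

**Without early promotion, credit grows slowly.** Suppose that none of $E_{k,1},\dots,E_{k,P}$ holds. We claim that the credit of $k$ at time $t_0$ is at most $a_0$.

Assume otherwise. For $1\le p\le P$, consider the rounds after which the credit lies in $(a_p/4,a_p]$. Together they add at least $3a_p/4-2$, of which less than $a_p/4$ comes from tiers $0,\dots,p-1$. The remainder is at least $a_p/4$, and it arrives at a rate of at most $2\cdot4^{-p}$ per round. So there are at least $H/64$ such rounds. These sets of rounds are disjoint for distinct $p$, and $PH/64>t_0$. This contradiction proves the claim.

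**Little credit does not suffice.** Let $G$ be the event that the algorithm answers correctly by time $t_0$. Let $G_k\subseteq G$ be the event that, in addition, the final credit of $k$ is at most $a_0$. Let $G_k'$ be the event that the answer is the optimal matching with labels $2k$ and $2k+1$ exchanged. The events $G'_k$ are disjoint, so
$$\frac1K\sum_k\mathbb P(G_k'\mid C_k=0)\le\frac1{M_0}.$$

A transcript in $G_k$ belongs to $G_k'$ once the sign $e_k$ is flipped. When $C_k=0$, inequality (8) applies to this flip with $V=4\zeta_0^2a_0=\frac12\log M_0$. The sign is uniform, so averaging as before gives
$$\frac1K\sum_k\mathbb P(G_k\mid C_k=0)\le M_0^{-1/4}.\tag{10}$$

**Conclusion.** Let $U$ be the number of boundaries of class 0. By the claim above, $G\subseteq G_k\cup\bigcup_pE_{k,p}$ for every $k$. If $c_0$ is large enough, (9) and (10) give
$$\frac{\mathbb E[U\mathbf 1_G]}{M_0}=\frac1K\sum_k\mathbb P(G\mid C_k=0)\le M_0^{-1/4}+4\sum_{p=1}^PM_p^{-3/16}\le\frac1{16}.$$
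Regular instances have $U\ge M_0/2$, so $\mathbb P(G\text{ and regular})\le1/8$.

The instance is irregular with probability at most $1/8$, and the algorithm fails to return the optimal matching with probability at most $1/4$. Hence, with probability at least $1/2$, the instance is regular and $\tau_\delta>t_0$. Some regular instance therefore has $\mathbb E[\tau_\delta]\ge t_0/2\gtrsim\kappa H$. ∎
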